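# Fair Allocation in Stochastic Online Markets: A Factor of log log n More Traffic Is Sufficient and Necessary

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online market keeps its providers only if each of them reaches a revenue target. Known guarantees for this max-min objective under stochastic arrivals require a large market, in which each of the $n$ targets is $\Omega(\log n)$ times the largest bid. Without that assumption no constant competitive ratio is possible. We therefore ask how many more requests an online algorithm needs in order to do as well as the offline optimum.

For additive bids and i.i.d. requests, the answer is a factor of $\Theta(\log\log n)$ in the expected number of requests. Our algorithm makes no assumption on the size of the bids and does not know the distribution. A fixed-horizon version of its guarantee holds in random order. The lower bound holds even if the distribution is known. For 0/1 bids from a known distribution, the optimal factor is $(1+o(1))\ln\ln n$. Our main tool is an exact description of the bid multipliers learned from a sample in terms of independent uniform thresholds, one for each provider.

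## 1. INTRODUCTION

Gollapudi and Panigrahi [10] observed that a market which only maximizes revenue will eventually lose the providers that it neglects. They gave every provider a *target*, the least revenue that keeps her in the market, and asked for online allocations that meet all the targets. Their analysis needs the optimum to be large compared to every single bid. However, the providers who are most likely to be neglected are often those for whom this fails.

- In internet advertising, a niche advertiser may bid only on rare keywords, so that a handful of impressions decide whether her campaign succeeds.
- In e-commerce, a seller of expensive goods may reach her target with one sale.
- In crowdsourcing, a worker may stay on the platform as long as she receives one or two suitable tasks.

In such markets, an online algorithm may be forced to leave some provider with nothing even though all targets can be met in hindsight. The usual competitive ratio is then uninformative. But the market can also wait longer, or buy more traffic. This leads to the question of this paper. *If all targets can be met offline with $m$ requests, how many requests does an online algorithm need?*

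Existing algorithms need $O(m\log n)$ requests, since that much traffic makes the market large. We show that $O(m\log\log n)$ requests suffice, and that this is the best possible.

### 1.1 Contributions

Suppose that every bid is at most a $1/k$ fraction of the bidder's target, where $k\ge1$ is an integer. Larger bids can be truncated at the target, so **$k=1$ is no assumption at all**. Define

$$h=1+\left\lceil \log_2\left(1+\frac{\log_2 n}{k}\right)\right\rceil .$$

Thus $h=O(\log\log n)$ always, and $h=O(1)$ in a large market. All our results are for additive bids.

1. We give a polynomial-time algorithm, RETRAIN, for a random-order stream of known length. If a random $\Theta(1/h)$ fraction of the stream suffices offline with probability $1-\delta$, then RETRAIN meets all targets with probability at least $1-36\delta-n^{-3}$ (Theorem 1). For i.i.d. requests from an unknown distribution, this yields an algorithm whose expected traffic is $O(h)$ times that of the offline optimum (Theorem 5). We derive consequences for the MAX-MIN and HYBRID problems of [10] (Corollaries 6 and 7).

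2. We show that the factor $\Theta(h)$ is optimal for every $n$ and $k$, even for 0/1 bids from a known distribution (Theorem 10).

3. For 0/1 bids from a known distribution, we achieve the factor $\ln\ln(4n)+3$ (Theorem 11). This matches the lower bound, including its leading constant.

4. Our upper bounds rest on a decoupling theorem (Theorem 8). It implies that the providers on whom our learned multipliers fail are stochastically dominated by an *independent* random subset, however entangled their bids are.

### 1.2 Related Work

For large markets, near-optimal max-min allocations are known under i.i.d. arrivals [8, 10] and in random order [11]. Hajiaghayi, Khani, Panigrahi, and Springer [11] obtain a competitive ratio of $1-\epsilon$ when the optimum is $\Omega(\log n/\epsilon^2)$ times the largest bid, and show that a logarithmic requirement is necessary. Zhang et al. [17] introduced the objective of minimizing the traffic consumed until all targets are met. They consider 0/1 bids from a known distribution, and are near-optimal when every request type is expected to appear many times. We know of no earlier bound for general markets that is better than $O(\log n)$. Extra arrivals have also been studied in pricing, under the name of competition complexity [5].

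The closest work in technique is that of Dütting, Feldman, and Molina [9]. They prove that Poisson matching with unit capacities is equivalent to scheduling jobs of independent exponential sizes, and use this to determine the optimal ratio for the size of an online matching. Their offline equivalence is proved by an alternating sum over chains of sets, and it implies the unit-target case of our Lemma 12. Theorem 8 is in the same spirit. It allows arbitrary monotone requirements and sampling from a fixed list, and it describes the learned multipliers themselves. These features let us handle general bids and an unknown distribution.

The mirror image of our problem is load balancing, where doubly exponential decay goes back to Azar et al. [2]. For i.i.d. edges of a graph, the optimal ratio is $\Theta(\log\log n)$ if the graph is known [3] and $\Theta(\sqrt{\log n})$ if it is not [1]. In our problem, hiding the distribution costs only a constant factor in the worst-case ratio.

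We borrow several other ideas. Training multipliers on a sample is due to Devanur and Hayes [7], and generalization of prices with large supplies is studied in [12]. Least clearing vectors and ascending procedures are familiar from auctions [6]. Our peeling argument resembles the equivalence of cascade and threshold models in [13]. Lemma 2 combines forest rounding [4, 14] with an isolation argument [16]. The hard instance is a continuous relative of the soliton distribution [15].

### 1.3 Problem Formulation

Let $D$ be a set of $n\ge2$ providers. Provider $i$ has a target $T_i>0$ and a budget $B_i\ge T_i$. Request $j$ reveals bids $b_{ij}\ge 0$ when it arrives, and must be allocated irrevocably to at most one provider. The revenue of a provider is the sum of her bids on the requests she receives, capped at $B_i$. Her *coverage* is her revenue divided by $T_i$.

Let $v_{ij}=\min(b_{ij}/T_i,1)$ and $v_i(X)=\sum_{j\in X}v_{ij}$. A set $X$ meets the target of provider $i$ exactly when $v_i(X)\ge1$. The algorithm knows the targets and an integer $k\geq 1$ such that $v_{ij}\le 1/k$ for all $i,j$.

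A set $X$ has *fractional value* $\lambda$ if there are $x_{ij}\ge0$ with $\sum_i x_{ij}\le1$ for all $j\in X$ and $\sum_{j\in X}x_{ij}v_{ij}\ge\lambda$ for all $i\in D$. We call $X$ *sufficient* if it has fractional value 1. Every set from which all targets can be met is sufficient, and every sufficient set has at least $n$ requests.

We consider two input models.

- In the *random-order* model, a fixed list $Q$ of $M$ requests arrives in a uniformly random order. The algorithm knows $M$.
- In the *i.i.d.* model, an unending sequence of requests is drawn independently from one distribution. Let OPT be the length of the shortest prefix from which all targets can be met offline, and assume $\mathbb E[\mathrm{OPT}]<\infty$. Let ALG be the number of requests seen by the time the algorithm has met all targets. The *traffic ratio* is $\mathbb E[\mathrm{ALG}]/\mathbb E[\mathrm{OPT}]$.

A *$q$-sample* of a set contains each element independently with probability $q$. We write $\mathbb N=\{0,1,2,\dots\}$. Running times count arithmetic operations on real numbers.

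## 2. THE MAX-MIN PROBLEM

We begin by explaining why the natural algorithms lose a logarithmic factor. A fixed allocation rule runs into the coupon collector's problem, even when all bids and targets are 1.

The reward-function algorithm of [10] is adaptive, but it does not know which providers are hard to serve. Let all targets be 1. Let each request have a uniformly random type $t\in\{1,\dots,n\}$, on which provider $i$ bids $2-i/n$ if $i\le t$ and 0 otherwise. By Hall's theorem and Chernoff bounds, $\mathbb E[\mathrm{OPT}]=O(n)$. Among providers who have nothing, the reward function prefers the higher bid, so they are served in the order $1,2,\dots,n$. When $a$ of them remain, a request is useful with probability $a/n$. Hence $\mathbb E[\mathrm{ALG}]\ge n\ln n$.

Our algorithm works in $h$ phases, each about as long as the offline solution. Suppose that the remaining providers form a random set of density $e^{-\Theta(u)}$. We will show that a phase then has enough traffic to offer each of them a $u$-fold safety margin, so that the density is squared. The difficulty is that the rule for the phase must be learned from very few requests per provider. It will fail on some providers, and these must again look like a random set.

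We now define the algorithm RETRAIN.

**Batches.** The algorithm throws $M$ balls into $2h$ bins uniformly at random. It cuts the stream into consecutive batches $X_1,Y_1,\dots,X_h,Y_h$ whose sizes are the bin loads. Since the order is random, each request of $Q$ lands in a uniformly random batch, independently of the others.

**Multipliers.** For each pair $(i,j)$, the algorithm draws an independent *noise* $\eta_{ij}$, uniform in $[0,1/11]$, and sets $\tilde v_{ij}=e^{\eta_{ij}}v_{ij}$. Let $L=100n^5M$. Given $U\subseteq D$ and $w\in\mathbb N^U$, request $j$ is *won* by the provider $i\in U$ with $v_{ij}>0$ who maximizes $e^{w_i/L}\tilde v_{ij}$. Ties go to the smaller index. The *cell* $C_i(w)\subseteq Q$ is the set of requests won by $i$. The cells are disjoint. Removing providers from $U$ can only enlarge the remaining cells.

**Phases.** Start with $U_1=D$. In phase $r=1,\dots,h$, let $u=u_r=2^{r-1}k$, and define the *weight*

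$$W_i(X)=\sum_{j\in X}\min(u\,v_{ij},1).$$

The phase has three steps.

1. *Train.* Observe $X_r$, allocating it arbitrarily. Find the coordinatewise least $w\in\mathbb N^{U_r}$ such that $W_i(X_r\cap C_i(w))\ge 9u$ for all $i\in U_r$.
2. *Serve.* Allocate each request of $Y_r$ to its winner under $w$.
3. *Update.* Let $U_{r+1}=\{i\in U_r: W_i(Y_r\cap C_i(w))<u\}$.

Theorem 8 shows that if some vector satisfies the condition of Step 1, then there is a least one. If there is none, the phase *fails*, and by convention all later sets $U_{r+1},U_{r+2},\dots$ are empty. Note that $W_i(X)\ge u$ implies $v_i(X)\ge1$. So all targets are met if no phase fails and $U_{h+1}=\emptyset$.

### 2.1 Analysis of the RETRAIN Algorithm

**Theorem 1.** *In the random-order model, suppose that $M\ge864hm$ and that the first $m$ requests are sufficient with probability at least $1-\delta$. Then RETRAIN meets all targets with probability at least $1-36\delta-n^{-3}$. It runs in time polynomial in $n$, $M$, and $\log(1/v_{\min})$, where $v_{\min}$ is the smallest positive $v_{ij}$.*

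The proof uses three lemmas. Let $X_0$ be a $\frac1{36h}$-sample of $Q$. For fixed noise, define

$$P=\mathbb P\left[\text{some } w\in\mathbb N^D \text{ has } v_i(X_0\cap C_i(w))\ge9\text{ for all } i\in D\right].$$

The first lemma says that little is lost by allocating with multipliers.

**Lemma 2.** *Under the hypotheses of Theorem 1, the expectation of $1-P$ over the noise is at most $12\delta+n^{-3}/5$.*

The second lemma says that the providers who remain after a phase are scattered.

**Lemma 3.** *Condition on the noise and on all batches other than $X_r$ and $Y_r$. Then $U_{r+1}$ is stochastically dominated by a $(2\cdot16^{-u_r})$-sample of $D$.*

The third lemma says that a scattered set can be given a large margin.

**Lemma 4.** *Fix the noise and $r\ge2$. Let $Z$ be a $(2\cdot4^{-u_r})$-sample of $D$, independent of $X_r$. If $U_r$ is replaced by $Z$, then Step 1 of phase $r$ succeeds with probability at least $P^{1/\kappa_r}$, where $\kappa_r=2^{u_r-1}$.*

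Lemmas 3 and 4 are proved in Section 3. Lemma 2 and the running time are proved in the appendix. We first show how they give the theorem.

*Proof of Theorem 1.* Fix the noise. In phase 1 we have $W_i=kv_i$, so Step 1 asks for value 9 in every cell. As $X_1$ is a $\frac1{2h}$-sample of $Q$, this phase fails with probability at most $1-P$.

Let $r\ge2$. For fixed $X_r$, the failure of phase $r$ is an increasing function of the set $U_r$, because removing providers enlarges the other cells. Apply Lemma 3 to phase $r-1$. Its conditioning fixes $X_r$, and $16^{-u_{r-1}}=4^{-u_r}$. Hence the failure probability can only grow if we replace $U_r$ by the independent set $Z$ of Lemma 4. It is therefore at most

$$1-P^{1/\kappa_r}\le \frac{\ln(1/P)}{\kappa_r}.$$

Since $u_r\ge r$, we have $\sum_{r\ge2}1/\kappa_r\le1$. So some phase fails with probability at most

$$\min\{1,\ (1-P)+\ln(1/P)\}\le3(1-P),$$

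where we used $\ln(1/P)\le2(1-P)$ for $P\ge1/2$.

Finally, $u_h\ge1+\log_2n$. By Lemma 3, $U_{h+1}$ is nonempty with probability at most $2n\cdot16^{-u_h}\le n^{-3}/8$. Averaging over the noise and using Lemma 2, the total error probability is at most $36\delta+(3/5+1/8)n^{-3}$. ∎

### 2.2 Unknown Horizon and Unknown Optimum

**Theorem 5.** *In the i.i.d. model, there is an online algorithm with traffic ratio $O(h)$ that knows neither the distribution nor $\mathbb E[\mathrm{OPT}]$. In particular, its traffic ratio is $O(\log\log n)$ for arbitrary bids and targets.*

*Proof.* For $t=1,2,\dots$, run RETRAIN from scratch on the next $M_t=864h\cdot2^t$ requests, until all targets are met. Given the multiset of requests in a run, their order is uniform. So Theorem 1 applies with $m=2^t$ and a value of $\delta$ that depends on the multiset. The mean of this $\delta$ is at most $\mathbb P[\mathrm{OPT}>2^t]\le\mathbb E[\mathrm{OPT}]/2^t$.

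Let $t_0$ be the least $t$ with $2^t\ge288\,\mathbb E[\mathrm{OPT}]$. The runs are independent, and each run with $t\ge t_0$ misses a target with probability at most $1/8+n^{-3}\le1/4$. Thus

$$\mathbb E[\mathrm{ALG}]\le\sum_{t\le t_0}M_t+\sum_{s\ge1}4^{-s}M_{t_0+s}\le3M_{t_0}=O(h)\cdot\mathbb E[\mathrm{OPT}].\qquad∎$$

The MAX-MIN problem asks for the largest possible minimum coverage, which need not be 1. We can match this value without knowing it.

**Corollary 6.** *In the random-order model, suppose that with probability at least $1-\delta$ the first $m$ requests admit an allocation of minimum coverage at least $c$. Let $\epsilon\in(0,1)$. Given $m$ and $\epsilon$ but not $c$, and a stream of $M\geq Cm(\log\log (2n)+1/\epsilon)$ requests, an online algorithm attains minimum coverage $c$ with probability at least $1-\epsilon-O(\delta/\epsilon)-n^{-3}$. Here $C$ is an absolute constant.*

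*Proof.* We may assume that $c>0$ and $\delta<1$, so that $cT_i\le B_i$ for all $i$. For a block $X$ of $2m$ requests, let $g(X)$ be the largest number of the form $2^z$, $z\in\mathbb Z$, such that $X$ is sufficient for the targets $2^zT_i$. Set $g(X)=0$ if there is none. If both halves of $X$ admit coverage $c$, then $X$ is sufficient for the targets $2cT_i$, and so $g(X)\ge c$.

Observe $\ell=\lceil36/\epsilon\rceil$ blocks, and let $\hat c$ be their smallest value of $g$. Then $\mathbb P[\hat c<c]\le2\ell\delta$. If $\hat c>0$, run RETRAIN on the remaining requests with $k=1$ and targets $\hat cT_i$. By exchangeability, the next block has $g<\hat c$ with probability at most $1/(\ell+1)$. Apply Theorem 1 conditionally on the observed blocks, and average. The run misses a target with probability at most $36/(\ell+1)+n^{-3}$. ∎

## 3. DECOUPLING THE PROVIDERS

The multipliers learned in Step 1 depend on the whole sample, and one unlucky provider can force changes in all of them. We show that they nevertheless behave as if each provider had drawn one independent random number.

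Let $U$ be a finite set of providers. For $w,w'\in\mathbb N^U$, write $w\preceq_iw'$ if

$$w_i-w_l\le w'_i-w'_l\quad\text{for all } l\in U.$$

This says that $i$ stands at least as well against every rival in $w'$ as in $w$. In particular, it implies $C_i(w)\subseteq C_i(w')$.

A *system* is a family of events $S_i(w)$, for $i\in U$ and $w\in\mathbb N^U$, with two properties.

- **(M)** If $w\preceq_iw'$, then $S_i(w)\subseteq S_i(w')$.
- **(I)** For every fixed $w$, the families $\{S_i(w'):w'\preceq_iw\}$, $i\in U$, generate independent $\sigma$-fields.

For example, $S_i(w)$ may be any increasing property of the part of a $q$-sample that lies in $C_i(w)$. Property (I) then holds because the cells of $w$ are disjoint.

The *profile* of the system is $F_i(w)=\mathbb P[S_i(w)]$. A vector $w$ *clears* if $S_i(w)$ holds for all $i$.

A *certificate* $\sigma$ consists of a vector $w$ and a chain

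$$\{i:w_i>0\}=A_0\supsetneq A_1\supsetneq\dots\supsetneq A_\ell=\emptyset,\qquad \ell\ge0.$$

Put $w^{-1}=w$ and $w^t=w-\mathbf 1_{A_t}$. If $i\in A_t$, then

$$w^t\preceq_iw^{t-1}\preceq_i\dots\preceq_iw^{-1}=w.\tag{1}$$

We associate an event and an interval with each provider.

- If $i\notin A_0$, let $E_i^\sigma=S_i(w)$ and $I_i^\sigma=(0,F_i(w)]$.
- If $i\in A_t\setminus A_{t+1}$, let $E_i^\sigma=S_i(w^{t-1})\setminus S_i(w^t)$ and $I_i^\sigma=(F_i(w^t),F_i(w^{t-1})]$.

Let $E^\sigma=\bigcap_iE_i^\sigma$ and $I^\sigma=\prod_iI_i^\sigma$. Finally, let

$$\Omega_F=\{\xi\in(0,1]^U:\text{ some } w \text{ has }\xi_i\le F_i(w)\text{ for all } i\}.$$

**Theorem 8.** *The following hold in every system.*

*(a) The events $E^\sigma$ partition the event that some vector clears. On $E^\sigma$, the vector of $\sigma$ is the coordinatewise least clearing vector.*

*(b) The boxes $I^\sigma$ partition $\Omega_F$, and $\mathbb P[E^\sigma]=\mathrm{vol}(I^\sigma)$.*

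*In particular, some vector clears with probability exactly $\mathrm{vol}(\Omega_F)$.*

*Proof.* (a) Fix an outcome. Suppose that $w$ and $w'$ clear, and let $z$ be their coordinatewise minimum. If $z_i=w_i$, then $w\preceq_iz$, and likewise for $w'$. So $z$ clears by (M). Hence, if any vector clears, there is a least clearing vector $w^*$. Also, adding the same constant to all coordinates preserves clearing.

For a clearing vector $w$, define its *peeling sequence* by

$$A_0=\{i:w_i>0\},\qquad A_{t+1}=\{i\in A_t:S_i(w-\mathbf 1_{A_t})\text{ holds}\}.$$

We claim that $w=w^*$ if and only if this sequence reaches $\emptyset$.

Suppose that it stops at a nonempty set $A$. Then $S_i(w-\mathbf 1_A)$ holds for $i\in A$ by definition. It holds for $i\notin A$ because $w\preceq_iw-\mathbf 1_A$. So $w-\mathbf 1_A$ clears, and $w\neq w^*$.

Conversely, suppose that $w\ne w^*$. Let $d=\max_i(w_i-w_i^*)\ge1$, and let $A\subseteq A_0$ be the set of providers attaining this maximum. Then

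$$w-\mathbf 1_A=\min\big(w,\ w^*+(d-1)\mathbf 1_U\big)$$

clears. If $A\subseteq A_t$, then $w-\mathbf 1_A\preceq_iw-\mathbf 1_{A_t}$ for all $i\in A$, and so $A\subseteq A_{t+1}$. Thus the sequence never reaches $\emptyset$. This proves the claim.

By (1) and (M), the event $E^\sigma$ says exactly that the vector of $\sigma$ clears and that its peeling sequence is the chain of $\sigma$. This proves (a).

(b) By (1) and (I), the events $E_i^\sigma$ are independent. By (M), $\mathbb P[E_i^\sigma]$ is the length of $I_i^\sigma$. Hence $\mathbb P[E^\sigma]=\mathrm{vol}(I^\sigma)$.

Now let $\xi$ be uniform in $(0,1]^U$. The events $\{\xi_i\le F_i(w)\}$ also form a system. In that system, the event of certificate $\sigma$ is $\{\xi\in I^\sigma\}$, and some vector clears exactly when $\xi\in\Omega_F$. Applying (a) to it completes the proof. ∎

Two markets can therefore be compared one provider at a time.

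**Corollary 9.** *Let $F$ and $F'$ be the profiles of two systems on $U$, and let $P$ and $P'$ be their probabilities of having a clearing vector. Suppose that $\kappa$ is a positive integer and that*

$$1-F_i'(w)\le\frac{1-F_i(w)}{\kappa}\quad\text{for all } i,w.$$

*Then $P'\ge P^{1/\kappa}$.*

*Proof.* Bernoulli's inequality gives $F_i'(w)^\kappa\ge F_i(w)$. Let $\xi^{(1)},\dots,\xi^{(\kappa)}$ be independent and uniform in $(0,1]^U$, and put $\xi_i=(\max_t\xi_i^{(t)})^\kappa$. Then $\xi$ is also uniform. If $\xi\in\Omega_F$, then every $\xi^{(t)}$ lies in $\Omega_{F'}$. By Theorem 8, $P\le(P')^\kappa$. ∎

### 3.1 Analysis of a Phase

*Proof of Lemma 3.* We drop the subscript $r$. The conditioning fixes $U$ and $X\cup Y$. Each request in $X\cup Y$ is placed in $X$ or $Y$ by an independent fair coin. Let $p=16^{-u}$.

For $a\in[0,1]$, convexity gives $\frac12\left((3/2)^a+2^{-a}\right)\le1$. So, for every fixed provider $i$ and fixed set $C$,

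$$\mathbb E\left[(3/2)^{W_i(X\cap C)}\,2^{-W_i(Y\cap C)}\right]\le1.$$

By Markov's inequality,

$$\mathbb P\left[W_i(X\cap C)\ge9u\text{ and }W_i(Y\cap C)<u\right]\le\left(2\cdot(2/3)^9\right)^u\le p.\tag{2}$$

Consider the system $S_i(w)=\{W_i(X\cap C_i(w))\ge9u\}$ on $U$. Fix a certificate $\sigma$ with vector $w$, and let $G_i=\{W_i(Y\cap C_i(w))<u\}$. On $E^\sigma$, the algorithm chooses $w$, and provider $i$ remains exactly when $G_i$ holds. Write $I_i^\sigma=(a,b]$. We claim that

$$\mathbb P[G_i\cap E_i^\sigma]\le\text{length of }\ (a,b]\cap(0,2p].\tag{3}$$

We may assume that $G_i\cap E_i^\sigma$ is nonempty. We first show that $a\le p$. If $i\notin A_0$, then $a=0$. Otherwise $a=F_i(w^t)$ for some $t$. Let $C=C_i(w^t)$, which is contained in $C_i(w)$.

In any outcome in $G_i\cap E_i^\sigma$, we have $W_i(X\cap C)<9u$ and $W_i(Y\cap C)<u$. So $W_i((X\cup Y)\cap C)<10u$, and this quantity does not depend on the coins. Hence, in *every* outcome, $W_i(X\cap C)\ge9u$ forces $W_i(Y\cap C)<u$. By (2), $a\le p$.

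Next, $E_i^\sigma\subseteq S_i(w)$. Applying (2) to $C_i(w)$ gives

$$\mathbb P[G_i\cap E_i^\sigma]\le\min(p,\,b-a)\le\min(b,2p)-a,$$

which proves (3).

Both $G_i$ and $E_i^\sigma$ depend only on the coins in $C_i(w)$. So, conditioned on $E^\sigma$, the events $G_i$ are independent. Let $\xi$ be uniform in $(0,1]^U$, and let $Z=\{i:\xi_i\le2p\}$. Conditioned on $\xi\in I^\sigma$, providers belong to $Z$ independently. By (3), they do so with probabilities at least $\mathbb P[G_i\mid E^\sigma]$.

By Theorem 8, the disjoint events $E^\sigma$ have the same probabilities as the disjoint events $\{\xi\in I^\sigma\}$. If no $E^\sigma$ occurs, then $U_{r+1}=\emptyset$. Thus $U_{r+1}$ is stochastically dominated by $Z$, which is a $2p$-sample of $U$. ∎

*Proof of Lemma 4.* Let $u=u_r$. Generate $X_0$ as a $\frac1{18}$-sample of $X_r$. Using the cells of the full set $D$, define two systems:

$$S_i(w)=\{v_i(X_0\cap C_i(w))\ge9\},$$

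$$S_i'(w)=\{i\notin Z\}\cup\{W_i(X_r\cap C_i(w))\ge9u\}.$$

The first has a clearing vector with probability $P$. If $w$ clears the second, then its restriction to $Z$ satisfies Step 1.

Suppose that $W_i(X_r\cap C_i(w))<9u$. Then $X_r\cap C_i(w)$ contains fewer than $9u$ requests with $v_{ij}\ge1/u$. Its other requests have total value less than 9. The sample $X_0$ misses all requests of the first kind with probability at least $(17/18)^{9u}\ge2^{-u}$, and in that case $S_i(w)$ fails. Therefore

$$\begin{aligned}1-F_i'(w)&=2\cdot4^{-u}\cdot\mathbb P[W_i(X_r\cap C_i(w))<9u]\\&\le2\cdot4^{-u}\cdot2^u\,(1-F_i(w))=\frac{1-F_i(w)}{\kappa_r}.\end{aligned}$$

Now apply Corollary 9. ∎

## 4. THE HYBRID PROBLEM

The HYBRID objective of [10] is the total revenue minus a penalty proportional to the shortfall from the targets. With the extra traffic, we can avoid the penalty and collect nearly all of the offline revenue. Let $\mathrm{SUM}(m)$ be the expected maximum revenue obtainable offline from $m$ requests, ignoring the targets.

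**Corollary 7.** *In the i.i.d. model, suppose that $m$ requests are sufficient with probability at least $1-\delta$. Given $m$ and $865hm$ requests, an online algorithm pays no penalty with probability at least $1-36\delta-n^{-3}$, and has expected revenue at least $(1-e^{-h})\,\mathrm{SUM}(m)$.*

*Proof.* Run RETRAIN on the first $864hm$ requests. As in Theorem 5, this gives the first claim. Allocate each remaining request to the provider whose revenue increases the most.

The rest is the standard greedy argument (see [8]). Let the current total revenue be $\rho$. Adding an optimal allocation of $m$ fresh requests would raise the expected revenue to at least $\mathrm{SUM}(m)$. Revenue is submodular, so this gain is at most the sum of the best individual gains of these $m$ requests. Hence one greedy step gains at least $(\mathrm{SUM}(m)-\rho)/m$ in expectation. After $hm$ steps, the expected gap is at most $e^{-h}\,\mathrm{SUM}(m)$. ∎

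## 5. A LOWER BOUND

We construct a market in which every set of $a$ providers attracts about $a\ln(en/a)$ requests per unit of time. This is just enough for Hall's condition to hold offline. An online algorithm, however, must wait for a new request whenever it wants to shrink its set of unserved providers.

**Theorem 10.** *For every $n\ge2$, integer $k\ge1$, and $\theta>0$, there is an i.i.d. instance with 0/1 bids and all targets equal to $k$ on which every online algorithm has traffic ratio at least*

$$\frac{1-e^{-\theta}}{1+1/\ln(en)}\cdot\ln\left(1+\frac{\ln n}{(\theta+4)k}\right).$$

*This holds even if the algorithm knows the distribution and only has to give every provider a positive revenue.*

The traffic ratio for meeting all targets is always at least 1. So $\theta=1$ gives a lower bound of $\Omega(h)$, matching Theorem 5. Taking $k=1$ and $\theta=\ln\ln n$ gives $\ln\ln n-O(\ln\ln\ln n)$.

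*Proof.* We let the requests arrive in a Poisson process. This divides both expected request counts by the total arrival rate, so it suffices to compare expected times. There are two kinds of requests.

- Each provider has private requests, on which only she bids, arriving at rate $(\theta+3)k$.
- Shared requests with parameter $p\in[1/n,1]$ arrive with intensity $dp/p^2$. Each provider bids on such a request independently with probability $p$.

The requests on which at least one of $a$ given providers bids arrive at rate

$$f(a)=(\theta+3)ka+\int_{1/n}^1\frac{1-(1-p)^a}{p^2}\,dp.$$

The numerator lies between $ap/(1+ap)$ and $\min(1,ap)$. So the integral lies between $a\ln\frac{n+a}{1+a}\ge a(\ln\frac na-1)$ and $a(\ln\frac na+1)$. Hence

$$a\left(\ln\frac na+\theta k+2\right)\le f(a)\le a\left(\ln\frac na+(\theta+4)k\right).\tag{4}$$

*The offline time.* By Hall's theorem, all targets can be met unless some set of $a$ providers has bid on fewer than $ka$ requests. Consider the time $(1+x)/(1-e^{-\theta})$, where $x\ge0$. For a fixed set, the number $N$ of such requests is Poisson, with $\mathbb E[e^{-\theta N}]=e^{-(1+x)f(a)}$. By Markov's inequality, a union bound, and (4), the failure probability is at most

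$$\sum_{a=1}^n\left(\frac{en}a\right)^ae^{\theta ka-(1+x)f(a)}\le\sum_{a=1}^ne^{-a-xf(a)}\le e^{-x\ln(en)}.$$

The last step uses $f(a)\ge a\ln(en/a)\ge\ln(en)$. Integrating over $x$, the expected offline time is at most $(1+1/\ln(en))/(1-e^{-\theta})$.

*The online time.* While $a$ providers have zero revenue, this number cannot decrease until one of them bids. Whichever providers they are, that wait is exponential with rate $f(a)$ and independent of the past. The number then decreases by at most one. The upper bound in (4) is increasing in $a$ on $[1,n]$, so the expected online time is at least

$$\sum_{a=1}^n\frac1{f(a)}\ge\int_1^n\frac{da}{a\left(\ln(n/a)+(\theta+4)k\right)}=\ln\left(1+\frac{\ln n}{(\theta+4)k}\right).\qquad∎$$

The proof also shows that extra traffic is unavoidable. Take $k=\theta=1$ and $B_i=T_i$. The offline time is below 4 with probability $1-o(1)$. The online time is at least a sum of independent exponentials with unbounded mean and variance $\sum_a f(a)^{-2}<1$. So, on a stream whose length is five times the total arrival rate, the offline minimum coverage is 1 and the online minimum coverage is 0, both with probability $1-o(1)$.

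## 6. THE 0/1 PROBLEM

We now consider 0/1 bids and arbitrary integer targets, with a known distribution. This is the model of [17]. Here we can determine the leading constant.

Let $f(A)$ be the probability that some provider in $A$ bids on a request. For $z\in\mathbb R_+^D$, define the monotone norm

$$\|z\|=\max_{\emptyset\ne A\subseteq D}\frac{\sum_{i\in A}z_i}{f(A)}.$$

By the max-flow min-cut theorem, for $z\neq 0$ there is a randomized rule that gives each provider $i$ a request on which she bids with probability $z_i/\|z\|$.

The RESOLVE algorithm is as follows. Let $U$ be the set of providers who have not met their targets. Let $T_U$ be the vector of their original targets, with zeros outside $U$. Use the rule for $z=T_U$, and recompute it whenever $U$ changes.

### 6.1 Analysis of the RESOLVE Algorithm

**Theorem 11.** *For 0/1 bids drawn i.i.d. from a known distribution, and integer targets, the traffic ratio of RESOLVE is at most $\ln\ln(4n)+3$.*

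Let $\Gamma_i$, for $i\in D$, be independent, with $\Gamma_i$ distributed as a sum of $T_i$ exponentials of mean one. The following consequence of Theorem 8 is proved in the appendix. For unit targets, it also follows from Proposition 3.3 and Lemma 3.4 of [9].

**Lemma 12.** $\mathbb E\|\Gamma\|\le\mathbb E[\mathrm{OPT}]$.

*Proof of Theorem 11.* Let the requests arrive in a Poisson process of rate one. The numbers of requests received by the providers form a Markov chain, in which each $i\in U$ advances at rate $T_i/\|T_U\|$.

Multiply all rates in each state by $\|T_U\|$. In the new time scale $s$, the providers are independent Poisson processes of rates $T_i$, stopped at their targets. The remaining set is then distributed as the process $U(s)=\{i:\Gamma_i>sT_i\}$. Undoing the change of time gives

$$\mathbb E[\mathrm{ALG}]=\int_0^\infty\mathbb E\|T_{U(s)}\|\,ds.$$

We bound the integrand in three ways.

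- By Jensen's inequality, it is at most $\|T_D\|\le\mathbb E\|\Gamma\|$.
- Since $T_{U(s)}\le\Gamma/s$, it is at most $\mathbb E\|\Gamma\|/s$.
- Convexity gives $\mathbb E[e^{\Gamma_i/(2T_i)}]\le2$, so $\mathbb P[U(s)\ne\emptyset]\le2ne^{-s/2}$. Hence it is at most $2ne^{-s/2}\,\mathbb E\|\Gamma\|$.

Use these bounds on $[0,1]$, $[1,s_0]$, and $[s_0,\infty)$ respectively, where $s_0=2\ln(4n)$. We get $\mathbb E[\mathrm{ALG}]\le(2+\ln s_0)\,\mathbb E\|\Gamma\|$. Lemma 12 completes the proof. ∎

## 7. CONCLUSIONS

For additive bids and i.i.d. requests, we showed that meeting every target online takes $\Theta(\log\log n)$ times the offline traffic in the worst case. The factor falls to $\Theta(1+\log(1+(\log n)/k))$ when every bid is at most a $1/k$ fraction of its target. Thus the large-market assumption can be replaced by a small amount of extra traffic, even when the distribution is unknown.

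We have not optimized the constants in Theorem 1. It remains open whether the leading constant of Theorem 11 can be achieved for general bids or an unknown distribution. We also leave open the case of submodular valuations, where one multiplier per provider may no longer be enough.

## APPENDIX

**Proof of Lemma 2.** We may assume that $\delta<1$, so $m\ge n$. The set $X_0$ is distributed as a prefix of a random order of $Q$, with an independent binomial length of mean at least $24m$. By a Chernoff bound, this length is less than $12m$ with probability at most $e^{-3m}\le0.02n^{-3}$. Each of the first twelve blocks of $m$ requests is sufficient with probability at least $1-\delta$. Thus $X_0$ has fractional value 12, except with probability $12\delta+0.02n^{-3}$.

Fix such a set $X_0$. It remains to find a suitable $w$, except with probability $0.11n^{-3}$ over the noise.

*A convex program.* Consider fractional allocations $x$ of $X_0$ with $x_{ij}=0$ whenever $v_{ij}=0$. Let $z_i=\sum_jx_{ij}\tilde v_{ij}$. Choose $x$ to minimize $\sum_in^{-z_i}$, an exponential potential like that of [10]. By strict convexity, the optimal $z$ is unique. The optimal value is at most $n\cdot n^{-12}$, so $z_i\ge11$ for all $i$.

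Put $y_i=n^{-z_i}$. By first-order optimality, each request with a positive bid is fully allocated, and only to providers maximizing $y_i\tilde v_{ij}$.

The support of $x$ is almost surely a forest. Indeed, on a cycle, the products of $\tilde v$ over the two alternating sets of edges would be equal. This has probability zero for each of the finitely many possible cycles.

*No near ties.* For a pair $(i,j)$ with $v_{ij}>0$, let $y'$ be the vector obtained in the same way after adding the constraint $x_{ij}=0$. It does not depend on $\eta_{ij}$. Call the pair *bad* if

$$0\le\max_{l\ne i}\ln(y'_l\tilde v_{lj})-\ln(y'_i\tilde v_{ij})\le n/L.$$

Given the other noise, this confines $\eta_{ij}$ to an interval of length $n/L$. So some pair is bad with probability at most $nM\cdot11n/L=0.11n^{-3}$.

Assume that no pair is bad. If $x_{ij}=0$ in our optimal solution, then $y'=y$ by uniqueness. Hence every pair outside the support has $L\ln(y_i\tilde v_{ij})$ more than $n$ below the maximum for request $j$.

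*Rounding.* Root each tree of the support at a provider. Let $d_i\le n-1$ be the number of providers strictly above $i$ in her tree. Set

$$w_i=\lfloor L\ln y_i\rfloor-d_i+K,$$

where the integer $K$ makes $w$ nonnegative. Then $w_i=K+L\ln y_i-e_i$ with $e_i\in[d_i,d_i+1)\subseteq[0,n)$.

Consider a request $j$ with parent $i$. Each child $l$ of $j$ has $y_l\tilde v_{lj}=y_i\tilde v_{ij}$ and $e_l\ge d_i+1>e_i$, so she loses to $i$. Every other bidder loses because of the gap of more than $n$. Thus every request is won by its parent.

Each provider therefore wins all of her support except possibly her own parent request. Its value is at most 1, so

$$v_i(X_0\cap C_i(w))\ge e^{-1/11}z_i-1\ge\tfrac{10}{11}\cdot11-1=9.\qquad∎$$

**Running time of RETRAIN.** To implement Step 1, start from $w=0$. While some provider $i$ violates her condition, increase $w_i$ by one. If the least clearing vector $w^*$ exists, the invariant $w\le w^*$ is maintained. This is because $w\le w^*$ and $w_i=w_i^*$ imply $w^*\preceq_iw$, in which case $i$ is satisfied. So the procedure ends at $w^*$.

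Let $G=L(1/11+\ln(1/v_{\min}))$. Any two finite values of $L\ln\tilde v_{ij}$ differ by at most $G$. The smallest coordinate of $w^*$ is 0, as otherwise we could lower all coordinates. Consecutive coordinates in sorted order differ by at most $G+1$, as otherwise lowering all those above the gap by one would change no winner.

Hence $\max_iw_i^*\le n(G+1)$, and we can declare failure as soon as a coordinate exceeds this bound. The procedure makes $O(n^2G)$ increments, each taking polynomial time. ∎

**Proof of Lemma 12.** Let the requests arrive in a Poisson process of rate one. Let $\tau$ be the first time at which all targets can be met offline, so that $\mathbb E[\tau]=\mathbb E[\mathrm{OPT}]$. It suffices to show that $\mathbb P[\tau\le t]\le\mathbb P[\|\Gamma\|\le t]$ for every $t$.

Mark each request with independent values $\eta_{ij}$, uniform in $[0,1]$. For a positive integer $L$ and $w\in\mathbb N^D$, let a request be won by the bidder who maximizes $w_i+L\eta_{ij}$. Let $\mu_i(w)$ be the probability that $i$ wins a request. Let $S_i(w)$ be the event that she wins at least $T_i$ requests by time $t$.

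A Poisson process is independent on disjoint sets, so these events form a system. Its profile is $F_i(w)=\mathbb P[\Gamma_i\le t\mu_i(w)]$. In Theorem 8, generate the uniform variable $\xi_i$ by applying the distribution function of $\Gamma_i$ to $\Gamma_i$. Then $\xi\in\Omega_F$ means that $\Gamma\le t\mu(w)$ for some $w$. Since $\sum_{i\in A}\mu_i(w)\le f(A)$ for all $A$, this implies $\|\Gamma\|\le t$. Therefore, for every $L$,

$$\mathbb P[\text{some vector clears}]\le\mathbb P[\|\Gamma\|\le t].\tag{5}$$

Now suppose that $\tau\le t$. The requests that arrive by time $t$ and have a bidder can all be allocated to bidders so that each $i$ receives some number $\ell_i\ge T_i$ of them. Among allocations with these counts, take the one maximizing the sum of the marks $\eta_{ij}$ used. This is a transportation problem, and its optimum is almost surely unique.

By strict complementary slackness, there are real numbers $y_i$ such that each request goes to the unique bidder maximizing $y_i+\eta_{ij}$. After a common shift, we may assume that $y\ge0$. Then $w_i=\lfloor Ly_i\rfloor$ clears for all sufficiently large $L$. Letting $L\to\infty$ in (5) and applying Fatou's lemma completes the proof. ∎
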